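# Why Any $N$ Weights of a Deep Sigmoid Network Can Control $N$ Fourier Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

The *disparity matrix* of a neural network is the $M\times N$ Jacobian of $N$ Fourier coefficients on $[0,1]^K$ with respect to the $M$ weights. Jiang (2019) introduced it and argued informally that it has full rank when $M\gg N$. In this paper, we find the exact condition for fully connected sigmoid and tanh networks of any depth, whenever the box of frequencies has a side of length at least $K+2$. If $M\ge N$ and the first hidden layer has at least $K$ neurons, then with probability one *every* $N\times N$ minor is nonzero. Otherwise, the rank is below $N$ for all weights. If we leave out the first layer and the output bias, any $s$ weights and any $s$ frequencies give a nonzero minor. This is an analogue of Chebotarev's theorem for neural networks. Our main tool shows that the slope and bias of a single sigmoid neuron can replace an arbitrary activation function in such rank problems. Finally, full rank persists along stochastic gradient descent, but it does not ensure convergence to zero loss.

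## 1 Introduction

Many explanations of why neural networks are easy to train rest on the rank of a Jacobian. Where the weights can move the outputs in every direction, a convex loss has no spurious stationary point. For outputs measured at sample points, this rank is fairly well understood. It is full when one layer has about as many neurons as there are samples (Nguyen and Hein, 2017). For random or generic samples, it suffices that one layer has about that many weights (Bombari et al., 2022; Madden and Thrampoulidis, 2024; Madden, 2024). Most recently, Grohs and Trödler (2026) proved that all $M$ weight derivatives of a generic deep tanh network are linearly independent, which gives maximal rank at generic sample points. These sharper results depend on the freedom to perturb the measurements. Prescribed integral measurements have been studied for weak formulations of differential equations (Lyu, 2026), and for the recovery of shallow ReLU networks from a number of Fourier coefficients quadratic in the width (Najaf and Ongie, 2025). We know of no exact rank threshold for deep networks in this setting.

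Jiang (2019) proposed a rank condition that does not involve the data. He maps the *literal space* of weights to a *canonical space* of Fourier coefficients, and calls the Jacobian of this map the disparity matrix. In discussing dead and duplicated neurons, he suggests that this $M\times N$ matrix can become singular only after about $M-N$ of them have been lost. This raises a natural question. Can the matrix really lose *any* $M-N$ rows? In other words, do any $N$ weights control all $N$ coefficients?

In this paper, we show that the answer depends on one feature of the architecture. If the first hidden layer is narrower than the input, the matrix is singular everywhere, however large $M$ is (Theorem 1). Thus linear independence of the derivatives does not settle the question. In all other cases the answer is yes, with no surplus of weights and no condition on the other widths, provided that the frequency box has one long side (Theorem 2). Beyond the first layer, the frequencies may even be arbitrary (Theorem 3). This parallels Chebotarev's theorem that every minor of a discrete Fourier matrix of prime order is nonzero, and it yields an uncertainty principle as in Tao (2005). Our use of complex poles goes back to Fefferman (1994). Here integration turns the poles into logarithmic branch points, which we exploit in the manner of the classical independence proofs for polylogarithms.

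## 2 Problem Formulation

### 2.1 Literal Model Space

Inputs lie in $\mathbb U=[0,1]^K$. The activation is
$$\sigma(z)=\sigma_0+\frac1{1+e^{-z}},$$
with a fixed $\sigma_0\in\mathbb R$. The choice $\sigma_0=0$ is the logistic sigmoid. The choice $\sigma_0=-1/2$ gives tanh networks after a rescaling of the weights.

An *architecture* is a list of positive widths $(n_1,\dots,n_L)$ with $L\ge1$. The network computes
$$\mathbf h^0=\mathbf x,\qquad \mathbf h^\ell=\sigma(W^\ell\mathbf h^{\ell-1}+\mathbf b^\ell)\in\mathbb R^{n_\ell},\qquad f_{\mathbf w}=a_0+\sum_{j=1}^{n_L}a_jh^L_j .$$
All $M$ parameters, including the biases, are called weights and are collected in $\mathbf w$. The entries of $W^1$ and $\mathbf b^1$ are the *first-layer weights*. We abbreviate $f=f_{\mathbf w}$, $n=n_L$ and $h_j=h_j^L$, and we put $h_0=1$.

### 2.2 Canonical Model Space

For a set $\mathcal N\subset\mathbb Z^K$ of $N$ frequencies, write
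$$\mathscr F[\psi]=\Big(\int_{\mathbb U}\psi(\mathbf x)\,e^{-2\pi i\mathbf k\cdot\mathbf x}\,d\mathbf x\Big)_{\mathbf k\in\mathcal N}\in\mathbb C^N .$$
Let $\mathcal P$ be the span of the functions $e^{-2\pi i\mathbf k\cdot\mathbf x}$ with $\mathbf k\in\mathcal N$. Jiang's truncated canonical space uses a *box*
$$\mathcal N=\{\mathbf k:\ |k_1|\le N_1,\dots,|k_K|\le N_K\},\qquad N_l\ge1 .$$
We call the box *long* if $2N_l+1\ge K+2$ for at least one $l$. This condition does not involve the network, and it holds for every sufficiently fine truncation.

### 2.3 The Disparity Matrix

The disparity matrix $\mathbf H(\mathbf w)$ has one row $\mathscr F[\partial f/\partial w_m]$ for each weight. Its entries are real-analytic in $\mathbf w$. Hence rows that are independent for one $\mathbf w$ are independent on an open dense set of full measure.

We also use a standard consequence of compactness and Hurwitz's theorem.

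**(Z)** In a finite-dimensional space of holomorphic functions on a disc, the nonzero members have a uniformly bounded number of zeros in any smaller closed disc.

## 3 Main Results

### 3.1 A Narrow First Layer

We begin with the obstruction.

**Theorem 1.** *If $n_1<K$ and $\mathcal N$ is a box, then for every $\mathbf w$,*
$$\operatorname{rank}\mathbf H(\mathbf w)\le\prod_{l}(2N_l+1)-\prod_l(2N_l-1)<N .$$

**Proof:** Choose $\boldsymbol\xi\ne0$ with $W^1\boldsymbol\xi=0$. Each $\partial f/\partial w_m$ has the form $G(W^1\mathbf x)$ or $x_lG(W^1\mathbf x)$, so it is annihilated by $\partial_{\boldsymbol\xi}^2$.

Let $q$ be a trigonometric polynomial with frequencies $|k_l|\le N_l-1$, and put $\eta=q\prod_l\sin^2(\pi x_l)$. Both $\eta$ and its gradient vanish on $\partial\mathbb U$. Two integrations by parts show that $\partial_{\boldsymbol\xi}^2\eta\in\mathcal P$ integrates to zero against every $\partial f/\partial w_m$.

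If $\partial_{\boldsymbol\xi}^2\eta=0$, then $\eta$ is affine on each chord parallel to $\boldsymbol\xi$ and vanishes at its ends, so $q=0$. Hence $\ker\mathbf H(\mathbf w)$ has dimension at least $\prod_l(2N_l-1)$. ∎

As all sides of the box grow, such a network controls a vanishing fraction of the canonical space. We will show that there is no other obstruction.

### 3.2 Going from One Sigmoid to an Arbitrary Activation

Call a real function $g$ *increasing* if it is analytic near $\mathbb U$ and all its first partial derivatives are positive on $\mathbb U$. For $\psi$ analytic near $\mathbb U$, let $R\psi$ be the density defined by
$$\int_{\mathbb U}\phi(g)\,\psi\,d\mathbf x=\int_{\mathbb R}\phi(s)\,R\psi(s)\,ds .$$
Throughout, $\phi$ ranges over smooth complex-valued functions on $\mathbb R$.

**Lemma 1.** *For increasing $g$, the interval $g(\mathbb U)$ splits into finitely many intervals, on each of which $R\psi$ extends analytically past the endpoints. If $K\ge2$, then $R\psi$ is continuous on $\mathbb R$. If $K=1$, one interval suffices.*

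**Proof:** For $K=1$, this is a change of variables. In general, cut $\mathbb U$ into small boxes. The indicator of a box is, almost everywhere, a signed sum of indicators of the orthants $\mathbf y+\mathbb R_+^K$ at its corners $\mathbf y$.

Let $\Delta=\{\mathbf u\ge0:\sum u_l=1\}$. By the implicit function theorem, $g(\mathbf y+t\mathbf u)=s$ has a small solution $t(s,\mathbf u)$ that is holomorphic for $|s-g(\mathbf y)|<\delta$. Here $\delta$ is uniform in $\mathbf y\in\mathbb U$ and $\mathbf u\in\Delta$.

If the box is small enough and $s$ is near its image under $g$, the integral of $\psi$ over its part in $\{g\le s\}$ is therefore a signed sum of the terms
$$\mathbf 1_{s\ge g(\mathbf y)}\int_\Delta\int_0^{t(s,\mathbf u)}\psi(\mathbf y+t\mathbf u)\,t^{K-1}\,dt\,d\mathbf u .$$
Each double integral is analytic in $s$ and vanishes to order at least $K$ at $g(\mathbf y)$. Summing over the boxes and differentiating in $s$ proves the lemma. ∎

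The next lemma is our main tool.

**Lemma 2.** *Let $g$ be increasing, and let $A,B$ be analytic maps from a neighbourhood of $\mathbb U$ to a finite-dimensional complex vector space $E$. Put*
$$\mathcal T(\phi)=\int_{\mathbb U}\big(\phi(g)A+\phi'(g)B\big)\,d\mathbf x .$$
*If a polynomial $P$ on $E$ is nonzero at $\mathcal T(\phi)$ for some $\phi$, then this also holds for some $\phi(s)=\sigma(\lambda s+c)$ with real $c$ and real $\lambda\neq0$.*

**Proof:** Suppose that $P$ vanishes for all these sigmoids. We show that it vanishes on the image of $\mathcal T$. By Lemma 1 and integration by parts,
$$\mathcal T(\phi)=\int_{s_0}^{s_r}\phi(s)\rho(s)\,ds+\phi(s_0)\,m_0+\phi(s_r)\,m_1. \tag{1}$$
Here $m_0,m_1\in E$, and $\rho$ is piecewise analytic with breakpoints $s_0<\dots<s_r$. Set $\rho=0$ outside $[s_0,s_r]$.

Let $J_j$ be the analytic continuation of the piece of $\rho$ to the right of $s_j$, minus that of the piece to the left. Choose $\delta$ so that each $J_j$ is holomorphic for $|s-s_j|<3\delta$. Let $E_0$ be the span of all values of all the $J_j$. Passing through the breakpoints from left to right shows that $\rho$ takes its values in $E_0$.

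*Step 1: complex slopes.* The identity $P(\mathcal T(\sigma(\lambda\,\cdot+c)))=0$ extends analytically to the convex set of complex $(\lambda,c)$ with $\operatorname{Re}(\lambda s+c)<0$ on $[s_0,s_r]$. For $\omega>0$ and $\operatorname{Im}\zeta<0$, it therefore holds for
$$\phi_\zeta(s)=\sigma\big(i\omega(s-\zeta)+i\pi\big)=\sigma_0+\frac1{1-e^{-i\omega(s-\zeta)}} .$$
The poles of $\phi_\zeta$ are the points of $\zeta+\Gamma$, where $\Gamma=(2\pi/\omega)\mathbb Z$. Each has residue $1/(i\omega)$. Choose $\omega$ so that the $s_j$ are distinct modulo $\Gamma$, which excludes countably many values. Write $\Phi(\zeta)=\mathcal T(\phi_\zeta)$.

Fix $j$ and $t\in\Gamma$ with $|t-s_j|<\delta$, and put $\zeta_0=s_j-t$. As $\zeta\to\zeta_0$, only the pole $\zeta+t$ approaches a breakpoint. Near the other poles $\rho$ is analytic, and the contour can be pushed away from them. The Cauchy integral of the jump at $s_j$ gives
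$$\Phi(\zeta)=\frac i\omega\,J_j(\zeta+t)\log(\zeta-\zeta_0)+\Psi(\zeta), \tag{2}$$
where $\Psi$ is meromorphic near $\zeta_0$.

*Step 2: adding jumps.* Let $D=\{|\zeta|<\delta\}$, and let $D^-$ be its lower half. Suppose that $Y:D\to E$ is holomorphic and $P(\Phi+Y)=0$ on $D^-$. The logarithm is transcendental over the meromorphic germs at $\zeta_0$. So by (2), the polynomial
$$X\longmapsto P\big(\Psi+Y+X\,J_j(\cdot+t)\big)$$
has zero coefficients. Consequently $P(\Phi+Y+\alpha J_j(\cdot+t))=0$ for every $\alpha\in\mathbb C$, first near $\zeta_0$ and then on all of $D^-$.

The added term is holomorphic on $D$, so we can repeat the argument. Starting from $Y=0$, we obtain
$$P\Big(\Phi(\zeta)+\sum_j\ \sum_{t\in\Gamma,\ |t-s_j|<\delta}\alpha_{j,t}\,J_j(\zeta+t)\Big)=0 \tag{3}$$
for all $\zeta\in D^-$ and all complex $\alpha_{j,t}$.

*Step 3: spanning.* For all large $\omega$ and each $\zeta\in D^-$, the vectors $J_j(\zeta+t)$ in (3) span $E_0$. Indeed, by (Z), a linear form that kills them kills each $J_j$ identically. The integral in (1) lies in $E_0$. Thus (3) gives
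$$P\big(e+\phi_\zeta(s_0)m_0+\phi_\zeta(s_r)m_1\big)=0\qquad\text{for all }e\in E_0 .$$
The two scalar coefficients equal $\sigma_0+(1-q)^{-1}$ and $\sigma_0+(1-\eta q)^{-1}$. Here $\eta=e^{-i\omega(s_r-s_0)}$ takes infinitely many values as $\omega$ varies, and for each of them $q$ ranges over an open set. No nonzero polynomial in two variables vanishes on all these pairs. So $P$ vanishes on $E_0+\mathbb Cm_0+\mathbb Cm_1$, which contains the image of $\mathcal T$. ∎

### 3.3 Free Networks

Fix any finite $\mathcal N$. We call $\mathbf w$ *free* if $f$ is increasing and the linear map
$$\phi\longmapsto\big(\mathscr F[\phi(f)],\ \mathscr F[\phi'(f)h_0],\ \dots,\ \mathscr F[\phi'(f)h_n]\big)\in(\mathbb C^N)^{n+2} \tag{4}$$
is onto. These are the rows contributed by a further neuron with activation $\phi$ and pre-activation $f$. By Lemma 2, one sigmoid neuron placed on a free network is as good as $n+2$ arbitrary rows.

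Freeness is an open condition, because finitely many $\phi$ witness it. By duality, (4) is onto exactly when the relation
$$\int_{\mathbb U}\Big(\phi(f)\,p+\phi'(f)\sum_{j=0}^nh_jp_j\Big)d\mathbf x=0\quad\text{for all }\phi \tag{5}$$
has no nonzero solution $(p,p_0,\dots,p_n)\in\mathcal P^{n+2}$.

**Lemma 3.** *An architecture with one hidden layer of width $n\ge K$ has free weights.*

**Proof:** The value of $\sigma_0$ does not affect freeness here, so take $\sigma_0=0$. Let $V$ be an $n\times K$ matrix with rows $\mathbf v_j$, whose entries are positive and algebraically independent over $\mathbb Q$. Choose functions $z_j(\mathbf x)=\mathbf v_j\cdot\mathbf x+b_j$ whose zero hyperplanes are in general position, with any $K$ of them meeting in the interior of $\mathbb U$. Small generic displacements from the centre achieve this.

Label each cell of the arrangement by $\epsilon\in\{0,1\}^n$, with $\epsilon_j=1$ where $z_j>0$. Define the shrinking polytopes
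$$\Pi_\epsilon(\tau)=\{\mathbf x\in\mathbb U:\ (2\epsilon_j-1)z_j(\mathbf x)\ge\tau\ \text{ for all }j\}.$$
Since $n\ge K$, every cell has a vertex. So there is $\tau_0>0$ such that, for $0<\tau<\tau_0$, each $\Pi_\epsilon(\tau)$ has a simple vertex in the interior of $\mathbb U$. After decreasing $\tau_0$, the active constraints at all vertices stay fixed on this interval. The vertices then move as $\mathbf x_\nu+\tau\boldsymbol\xi_\nu$.

*Step 1: if $p\in\mathcal P$ and $\int_{\Pi_\epsilon(\tau)}p=0$ on an open subinterval of $(0,\tau_0)$, then $p=0$.*

We use the formula of Brion (1988). For generic $\mathbf z\in\mathbb C^K$, the integral of $e^{\mathbf z\cdot\mathbf x}$ over a polytope equals $\sum_{\mathbf y}c_{\mathbf y}(\mathbf z)e^{\mathbf z\cdot\mathbf y}$, summed over its vertices. Each $c_{\mathbf y}$ is a rational function that depends only on the cone of directions at $\mathbf y$. At a simple vertex with edge vectors $\mathbf d_1,\dots,\mathbf d_K$, it equals $|\det(\mathbf d_1,\dots,\mathbf d_K)|/\prod_l(-\mathbf z\cdot\mathbf d_l)$.

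Let $\mathbf z\to-2\pi i\mathbf k$ along a generic line, and take constant terms of the Laurent expansions. This gives
$$\int_{\Pi_\epsilon(\tau)}e^{-2\pi i\mathbf k\cdot\mathbf x}d\mathbf x=\sum_\nu q_{\mathbf k,\nu}(\tau)\,e^{-2\pi i\tau\,\mathbf k\cdot\boldsymbol\xi_\nu},$$
with polynomials $q_{\mathbf k,\nu}$.

Let $*$ denote a simple interior vertex, and let $V_*$ consist of the $K$ rows of $V$ that define it. Its edge vectors are the columns of $V_*^{-1}$ up to sign, and $\boldsymbol\xi_*=V_*^{-1}(\pm1,\dots,\pm1)^{\top}$. For nonzero integer vectors $\mathbf k$ and $\mathbf m$, the expression $\mathbf k^\top V_*^{-1}\mathbf m$ is a nonzero rational function of $V$. Its numerator has degree $K-1$, so its reduced denominator is the irreducible polynomial $\det V_*$.

Hence $q_{\mathbf k,*}$ is a nonzero constant for $\mathbf k\ne0$, and the numbers $\mathbf k\cdot\boldsymbol\xi_*$ are pairwise distinct. At any other vertex, the denominator of $\mathbf k'\cdot\boldsymbol\xi_\nu$ is $1$ or a different minor of $V$. By algebraic independence, the exponent $\mathbf k\cdot\boldsymbol\xi_*$ with $\mathbf k\neq0$ thus occurs only for the pair $(\mathbf k,*)$.

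Distinct exponentials are independent over the polynomials, so $p$ is constant. The polytope has positive volume, so $p=0$.

*Step 2: steep neurons.* Put $h_j=\sigma(\Lambda z_j)$ and $f=\sum_{j=1}^n2^jh_j$ with $\Lambda>0$. Then $f$ is increasing. As $\Lambda\to\infty$, the functions $h_j$ tend to $\epsilon_j$ on the cell $\epsilon$, and $f$ tends to $f_\epsilon=\sum2^j\epsilon_j$. These limits differ between cells. At almost every point of the cell, the smallest $|z_j|$ is attained only once, and there
$$\Lambda^{-1}\log|f-f_\epsilon|\longrightarrow-\min_j|z_j| .$$
Take a smooth $\beta:\mathbb R\to[0,1]$ supported in $[-1,1]$ with $\beta(0)=1$, and put $\beta_\Lambda(s)=\beta(e^{\Lambda\tau}(s-f_\epsilon))$. Then $\beta_\Lambda(f)$ tends to the indicator of $\Pi_\epsilon(\tau)$, boundedly and almost everywhere.

Suppose that (5) has a nonzero solution along a sequence $\Lambda\to\infty$. After normalizing and passing to a subsequence, one of two cases holds.

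* *Case $\sum_j\|p_j\|=1$ and $\|p\|\le e^{\Lambda\tau_0/2}$.* We may assume $p_j\to\bar p_j$. For $\tau\in(\tau_0/2,\tau_0)$, let $\phi$ be a primitive of $\beta_\Lambda$ with $|\phi|\le2e^{-\Lambda\tau}$. The limit of (5) and Step 1 give $\bar p_0+\sum_{j\ge1}\epsilon_j\bar p_j=0$ for every cell. For each $j$, some two cells differ only in $\epsilon_j$. So all $\bar p_j$ vanish, which is a contradiction.
* *Case $\|p\|=1$ and $\sum_j\|p_j\|\le e^{-\Lambda\tau_0/2}$.* We may assume $p\to\bar p$. For $\tau\in(0,\tau_0/2)$, take $\phi=\beta_\Lambda$, so that $|\phi'|=O(e^{\Lambda\tau})$. The limit of (5) and Step 1 give $\bar p=0$, again a contradiction.

Thus the weights are free for all large $\Lambda$. ∎

**Lemma 4.** *Every architecture with $n_1\ge K$ has free weights.*

**Proof:** We use induction on depth, starting from Lemma 3. Let $g$ be the output of a free network. In particular, the map $p\mapsto Rp$ associated with $g$ is injective on $\mathcal P$. Append a hidden layer of any width $m$, with neurons $\chi_j(g)$, where $\chi_j(s)=\sigma(\lambda_js+c_j)$ and $\lambda_j>0$. Take $f=\chi_1(g)$, which is increasing.

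Suppose that (5) holds for the new network, and put $Sp(s)=\int_{-\infty}^sRp$. The composite $\phi\circ\chi_1$ is an arbitrary test function on $g(\mathbb U)$. Integration by parts therefore gives, for some constant $\gamma$,
$$Rp_0+\sum_{j=1}^m\chi_j\,Rp_j=\chi_1'\,(Sp+\gamma)\quad\text{almost everywhere on }g(\mathbb U). \tag{6}$$

By Lemma 1, $g(\mathbb U)$ splits into finitely many intervals on which all $Rp$ are analytic. Fix one, and let $\mathcal A$ be the finite-dimensional span of $1$, $R\mathcal P$ and $S\mathcal P$ on it. We claim that, for almost all $(\lambda_j,c_j)_{j\le m}$, the equation
$$F_*\chi_1'+F_0+\sum_jF_j\chi_j=0$$
has only the zero solution with all $F$'s in $\mathcal A$. This is the nonvanishing of a Gram determinant that is analytic in the parameters, so one example suffices.

Take $\chi_j(s)=\sigma(\lambda(s-t_j))$, with distinct real $t_j$ in a small disc near which $\mathcal A$ is holomorphic. The pole sets $t_j+i\pi(2\mathbb Z+1)/\lambda$ are disjoint. For large $\lambda$, each has arbitrarily many points in the disc. Only $\chi_1'$ has double poles, so (Z) gives $F_*=0$. The simple poles then give $F_j=0$ for $j\ge1$, and finally $F_0=0$.

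Choose parameters for which the claim holds on every interval. Then (6) forces $Rp_j=0$ for all $j$, and $Rp=0$. Injectivity of $R$ completes the proof. ∎

### 3.4 Networks with One Hidden Layer

Assume now that $\mathbf 0\in\mathcal N$. A set $I$ of at most $N$ weights is *admissible* if $\mathcal N$ is a long box, or if $I$ contains no first-layer weight. An architecture is *good* if the following hold for every admissible $I$ and almost every $\mathbf w$.

* **(G1)** The rows of $\mathbf H(\mathbf w)$ indexed by $I$ are independent.
* **(G2)** If $a_j\in I$ with $j\ge1$, they remain independent when the row of $a_j$ is replaced by $\mathscr F[f-a_0]$.

Property (G2) is needed only for the induction on depth. By analyticity, each instance of either property can be checked at a single $\mathbf w$.

**Lemma 5.** *Every architecture with one hidden layer is good.*

**Proof:** Nonzero values of $a_1,\dots,a_n$ only rescale rows, and $(f-a_0)/a_j\to h_j$ as $a_j\to\infty$. So (G1) implies (G2).

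The vectors $\mathscr F[\sigma(\mathbf v\cdot\mathbf x+b)]$ span $\mathbb C^N$, because these sigmoids span a dense subspace of $C(\mathbb U)$ (Cybenko, 1989). Also $\mathscr F[1]\ne0$. This proves (G1) when $I$ has no first-layer weight. It remains to treat a box with, say, $2N_1+1\ge K+2$.

*Step 1: model rows.* Cut the box into the equal slices $\{k_1=\kappa\}$. List the weights in $I$ neuron by neuron, with $a_0$ first if it is present. Assign them cyclically to the slices, starting at $\kappa=0$. No slice receives more weights than it has frequencies. A neuron has $K+2$ weights, so its weights go to different slices.

For a direction $\mathbf v=(1,v_2,\dots,v_K)$, define vectors in $\mathbb C^N$ by
$$\mathbf u_0(\mathbf v)_{\mathbf k}=\prod_{l\ge1}\frac1{v_l-2\pi ik_l},\qquad \mathbf u_\kappa(\mathbf v)_{\mathbf k}=\mathbf 1_{k_1=\kappa}\prod_{l\ge2}\frac1{\kappa v_l-k_l}\quad(\kappa\ne0).$$
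Give each neuron its own generic direction, with positive and rationally independent entries. To a weight assigned to slice $\kappa$, attach the model row $\mathbf u_\kappa(\mathbf v)$, where $\mathbf v$ is the direction of its neuron. To $a_0$, attach its true row $\mathscr F[1]$.

On slice $\kappa$, the entries of $\mathbf u_\kappa$ are linearly independent rational functions of $\mathbf v$. Hence the rows assigned to a slice have independent restrictions to it. Restricting a linear relation first to slice $0$, and then to the other slices, shows that all the model rows are independent. Fix a nonzero maximal minor of them.

*Step 2: true rows.* We replace the model rows by true rows, one neuron at a time, while keeping this minor nonzero. For the current neuron, put $g=\mathbf v\cdot\mathbf x$ and
$$\mathcal T(\phi)=\big(\mathscr F[\phi(g)],\ \mathscr F[\phi'(g)],\ \mathscr F[x_1\phi'(g)],\dots,\mathscr F[x_K\phi'(g)]\big).$$
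For $\phi=\sigma(\lambda\,\cdot+c)$ with $\lambda\neq0$, these are the true rows of a neuron, up to nonzero factors. By Lemma 2, it suffices to make the minor nonzero at some point of $\operatorname{im}\mathcal T$.

Let $C(\mathbf z)_{\mathbf k}=\prod_l(z_l-2\pi ik_l)^{-1}$. Then $\mathscr F[e^{\mathbf z\cdot\mathbf x}]=C(\mathbf z)\prod_l(e^{z_l}-1)$. For $\phi(s)=e^{\zeta s}$, this gives
$$\mathcal T(\phi)=\sum_{\mathbf y\in\{0,1\}^K}\pm e^{\zeta\mathbf v\cdot\mathbf y}\,\mathcal T_{\mathbf y}(\zeta),\qquad \mathcal T_{\mathbf y}(\zeta)=\Big(C,\ \zeta C,\ \big(\zeta y_lC+\zeta\,\partial_lC\big)_{l\le K}\Big)\Big|_{\mathbf z=\zeta\mathbf v}.$$
The numbers $\mathbf v\cdot\mathbf y$ are distinct, so the exponentials are independent over the rational functions. A linear form that vanishes on $\operatorname{im}\mathcal T$ therefore vanishes on each $\mathcal T_{\mathbf y}(\zeta)$. Thus all values and residues of the $\mathcal T_{\mathbf y}$ lie in $\operatorname{im}\mathcal T$.

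At $\zeta_0=1$, the vector $C(\zeta\mathbf v)$ equals $\mathbf u_0$. At $\zeta_\kappa=2\pi i\kappa\neq0$, it has a simple pole whose residue is a nonzero multiple of $\mathbf u_\kappa$. So for every slice $\kappa$, the image contains:

1. a tuple beginning with $(\mathbf u_\kappa,\zeta_\kappa\mathbf u_\kappa)$, obtained from $\mathcal T_{\mathbf 0}$;
2. the tuple with $\mathbf u_\kappa$ in the position of $x_l$ and zeros elsewhere, obtained from $\mathcal T_{\mathbf e_l}-\mathcal T_{\mathbf 0}$.

For each of the first two positions that belongs to $I$, take the tuple of type 1 for its slice, and add these tuples. The $\zeta_\kappa$ are distinct and nonzero, so the resulting rows in these positions span the same space as their model rows. For each other position in $I$, add $t$ times the tuple of type 2 for its slice. The minor is now a polynomial in $t$ whose top coefficient is a nonzero multiple of the previous minor. It is therefore nonzero for large $t$. ∎

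### 3.5 When Does the Disparity Matrix Have Full Rank?

We now build an arbitrary network one neuron at a time.

**Lemma 6.** *If $\mathbf 0\in\mathcal N$, every architecture with $n_1\ge K$ is good.*

**Proof:** By Lemma 5, it suffices to show that goodness survives two operations.

*Appending a hidden layer of width one.* By Lemma 4 and the openness of freeness, the old architecture has a free $\mathbf w$ at which all instances of (G1) and (G2) hold. None of these properties involves $a_0$, so set $a_0=0$. Then $f=\sum_{j\ge1}a_jh_j$.

Consider the new network $a_0'+a'\phi(f)$, with $\phi=\sigma(\lambda\,\cdot+c)$ and $a',\lambda\ne0$. The old output weights and output bias become the incoming weights and bias of the new neuron. Up to nonzero factors, the rows are
$$\mathscr F[1],\qquad\mathscr F[\phi(f)],\qquad\mathscr F[\phi'(f)\,\partial f/\partial w_m].$$
Fix an admissible $I$. By Lemma 2, it suffices to find any smooth $\phi$ that makes the rows in $I$ independent. We try $\phi(s)=s+t\chi(s)$ with $t\ne0$, and perform the following row operations where they apply.

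* If $I$ contains both $a_0'$ and $a_0$, replace $\phi'(f)$ by $t^{-1}(\phi'(f)-1)=\chi'(f)$.
* If $I$ contains $a'$ and all of $a_1,\dots,a_n$, replace $\phi(f)$ by
$$t^{-1}\big(\phi(f)-\phi'(f)f\big)=\chi(f)-\sum_{j\ge1}a_j\chi'(f)h_j.$$

As $t\to0$, the rows of $I$ that were not replaced tend to the rows of distinct old weights, together with possibly $\mathscr F[f]$. The latter occurs only if some $a_j$ with $j\ge1$ is missing from $I$. These limits do not depend on $\chi$, and they are independent by (G1) or (G2).

By freeness, we can choose $\chi$ to give the replaced rows any values we like. Since $|I|\le N$, we can make them extend the limits to an independent family. Every sufficiently small $t\ne0$ then proves (G1). Property (G2) follows at once, because the new layer has one neuron.

*Adding a neuron to the last hidden layer, when $L\ge2$.* Fix an admissible $I$, and let $I_0$ be its old weights. The neurons of a layer are interchangeable, so for (G2) we may assume that the replaced row belongs to an old neuron.

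The free weights of $(n_1,\dots,n_{L-1})$ form a nonempty open set. We may therefore choose the old weights with two properties. First, the required instance of (G1) or (G2) holds for $I_0$. Second, some affine function $g$ of $\mathbf h^{L-1}$ is the output of a free network.

Extend the rows of $I_0$ to $|I|$ independent vectors. By freeness, the added vectors are the corresponding components of (4) for $g$ and some $\phi$. By Lemma 2, independence also holds for some $\phi=\sigma(\lambda\,\cdot+c)$ with $\lambda\ne0$.

Now add the neuron $a\,\sigma(\lambda g+c)$ to the output. For $a\ne0$, its rows are nonzero multiples of those components. The old rows and $\mathscr F[f-a_0]$ change by $O(a)$. A small $a\ne0$ completes the proof. ∎

**Theorem 2.** *Let $\mathcal N$ be a long box. If $n_1\ge K$, then for almost every $\mathbf w$, any $\min(M,N)$ rows of $\mathbf H(\mathbf w)$ are linearly independent. Consequently:*

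* *If $M\ge N$ and $n_1\ge K$, every $N\times N$ minor is nonzero for almost every $\mathbf w$.*
* *Otherwise, $\operatorname{rank}\mathbf H(\mathbf w)<N$ for every $\mathbf w$.*

**Proof:** For a long box, every set of at most $N$ weights is admissible. Apply Lemma 6 and Theorem 1. ∎

In the first case we may freeze any $M-N$ weights of a generic network. By the inverse function theorem, the remaining $N$ are local coordinates on the $N$-dimensional real space of truncated Fourier series. When $n_1\ge K$ and $M\le N$, the coefficients instead determine the weights locally, and no number of coefficients below $M$ could do so.

**Theorem 3.** *Let $n_1\ge K$. For almost every $\mathbf w$, the following holds. Take any $s$ weights other than the first-layer weights and $a_0$, and any $s$ distinct frequencies in $\mathbb Z^K$. Then the corresponding $s\times s$ minor is nonzero.*

**Proof:** Let $\mathcal N$ be the chosen frequencies. If $\mathbf 0\in\mathcal N$, apply Lemma 6. Otherwise, adjoin the frequency $\mathbf 0$ and the weight $a_0$. The row of $a_0$ is the unit vector at $\mathbf 0$, so the minor changes at most by a sign, and Lemma 6 applies again. There are only countably many minors. ∎

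**Corollary 1 (uncertainty principle).** *For such $\mathbf w$, let $\mathbf d\neq0$ be supported on $s$ of these weights. Then $\sum_md_m\,\partial f/\partial w_m$ has at most $s-1$ vanishing Fourier coefficients in all of $\mathbb Z^K$.*

**Proof:** If $s$ coefficients vanished, the corresponding minor would be zero. ∎

The bound is sharp, since $s-1$ homogeneous equations in $s$ unknowns always have a nonzero solution.

### 3.6 Does Full Rank Ensure Convergence?

Theorem 2 of Jiang (2019) asserts that gradient descent reaches zero loss if the disparity matrix has full rank at every iterate. We can now show that this hypothesis holds almost surely, and that the conclusion does not follow from it.

The ingredients beyond our Theorem 2 are known. Gradient steps preserve null sets under preimages (Crăciun and Ghoshdastidar, 2025). Wide smooth networks can have bad local minima (Ding et al., 2022). Local minima of analytic functions trap descent methods (Absil et al., 2005).

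**Theorem 4.** *Let $\mathcal N$ be a long box, and let $M\ge N$ and $n_1\ge K$. Let the initial weights have an everywhere positive density.*

1. *Fix any training set, analytic loss, sequence of minibatches and sequence of step sizes. Suppose that the step sizes avoid a certain finite set. Then almost surely all $N\times N$ minors of $\mathbf H$ are nonzero at every iterate of stochastic gradient descent.*
2. *If also $n_1\ge2$, there are three samples that the network can fit exactly, but on which full-batch gradient descent with sufficiently small steps keeps the squared loss at least $2/3$ forever, with positive probability.*

**Proof:** (1) Let $Q_B$ be the loss on a minibatch $B$. Exclude the step sizes $\gamma$ for which $\mathrm{Id}-\gamma\nabla^2Q_B(\mathbf 0)$ is singular for some $B$. Each update is then an analytic map whose Jacobian determinant is not identically zero. Preimages of null sets under it are null. Apply this repeatedly to the exceptional set of Theorem 2.

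(2) Take three equally spaced collinear inputs, with labels $0,1,0$. An affine combination of two first-layer neurons can take these values. One neuron in each later layer, followed by an affine output, can reproduce them. So zero loss is attainable.

If $f$ is convex, the residual vector has inner product at least $2$ with $(1,-2,1)$. The sum of squared errors $Q$ is then at least $2/3$, with equality for $f\equiv1/3$.

Define $\mathbf w^*$ by setting $W^1=0$ and making all later connection weights positive. Choose the biases so that all hidden pre-activations are negative and $f\equiv1/3$. Since $\sigma$ is increasing and convex on the negative axis, all nearby networks are convex on $\mathbb U$. Thus $\mathcal E=Q-2/3\ge0$ on a ball around $\mathbf w^*$.

On a smaller ball, the Łojasiewicz inequality gives $\|\nabla Q\|\ge c\,\mathcal E^\theta$, with $c>0$ and $0<\theta<1$. Sufficiently small steps from its inner half stay in this ball and satisfy
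$$\mathcal E_t-\mathcal E_{t+1}\ge\tfrac12\|\nabla Q(\mathbf w^{(t)})\|\,\|\mathbf w^{(t+1)}-\mathbf w^{(t)}\|.$$
By concavity,
$$\|\mathbf w^{(t+1)}-\mathbf w^{(t)}\|\le\frac{2}{c(1-\theta)}\big(\mathcal E_t^{1-\theta}-\mathcal E_{t+1}^{1-\theta}\big).$$
The total path length is therefore $O(\mathcal E_0^{1-\theta})$. All trajectories that start close enough to $\mathbf w^*$ remain in the ball. ∎

## 4 Final Remarks

In this paper, we have determined when the disparity matrix of a fully connected sigmoid or tanh network has full rank on a long box. The conditions are $M\ge N$ and $n_1\ge K$, and under them any $N$ weights suffice. Since successful and unsuccessful training runs both have full rank at every step, a convergence theory in the canonical space must control singular values as well.

Some restriction on the frequencies is necessary for first-layer weights. Take $L=1$, $K\ge6$, the frequencies $\{0,1\}^2\times\{0\}^{K-2}$, and the weights $v_3,\dots,v_6$ of one neuron. Integrating out $x_3,\dots,x_K$ turns the four derivatives into functions of $v_1x_1+v_2x_2$. They all integrate to zero against $\partial_{\boldsymbol\xi}[(1-e^{-2\pi ix_1})(1-e^{-2\pi ix_2})]$ for $\boldsymbol\xi\perp(v_1,v_2)$. So this minor vanishes identically. We have not decided whether Theorem 2 extends to boxes with all $N_l\ge1$ that are not long.

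The activation also matters. Take one hidden ReLU layer, with $K\ge2$ and $N_1\ge2$. Suppose that every neuron's hyperplane strictly separates the face $x_K=0$ from the face $x_K=1$. Integration over $x_K$ then turns every weight derivative into a polynomial of degree at most two. Any nonzero $p(x_1)\in\mathcal P$ orthogonal to $1,x_1,x_1^2$ gives a kernel vector. Thus, at every width, the ReLU disparity matrix is singular on an open set of networks with no dead or duplicated neuron. Finding its rank on each region of the weight space remains open.
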